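# Observation noise removes the long-run advantage of RNNs over sliding-block controllers in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a Partially Observable Markov Decision Process (POMDP) can keep a recurrent internal state, as a Recurrent Neural Network (RNN) does, or act on its last $m$ observations and controls, as a sliding-block controller (SBC) does. Guarantees for SBCs that are uniform in the horizon usually require the distant past to become irrelevant. We show that observation noise alone is enough. If no observation can rule out a state, as with Gaussian noise, then in every finite-state POMDP a single SBC is $\varepsilon$-optimal for the average reward and for all discount factors close to one. No mixing, observability or filter stability is assumed. This condition is exact: every other sensor admits a POMDP in which an RNN earns $1-\varepsilon$ and all SBCs earn at most $\varepsilon$. The main tool converts any $N$-state controller into an SBC that stores the internal state in its own controls. With $n$ system states and observation probabilities at least $\eta$, a block-length of $O(n^2N^4\eta^{-N}\log\frac{nN}{\eta\varepsilon})$ preserves all state-control occupancies within a factor $e^{\pm\varepsilon}$, simultaneously for all dynamics and discount factors. A block-length of $\Omega(n\eta^{-(N-2)})$ is necessary.

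## 1 Introduction

Recurrence and frame stacking are the two standard ways to give a reinforcement learning agent a memory. Ouyang [1] compared them and constructed POMDPs in which a small RNN is optimal and an SBC is not. In the accompanying experiments, however, SBCs were competitive. That work ends by asking which POMDPs actually benefit from an RNN.

For a fixed discount factor $\gamma$, an SBC with block-length $m$ loses at most $\gamma^m$ in normalized return. A lasting benefit of recurrence must therefore be one that no fixed block-length can remove as the horizon grows. One might expect such a benefit whenever an old observation stays relevant forever, since it eventually leaves the block.

We show that this expectation is wrong, and we determine exactly which sensors allow a lasting benefit. They are the sensors that can sometimes rule out a state with certainty. The reason is that the block contains past controls, which the agent can use as storage. Writing into the controls is dangerous in general, because one wrong control may cause irreversible damage. Under noise, however, the agent can *pretend to have seen* observations of its choice. These could really have occurred, so the resulting controls open no possibility that was not already present. We show that rare pretending suffices to carry the entire internal state forward.

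## 2 Related works

**Near-optimality of SBCs:** Kara and Yüksel [2] bound the discounted loss of SBCs under filter stability. Demirci et al. [3] treat the average cost under filter stability and a contraction condition. Both allow continuous states. Golowich et al. [4] obtain block-lengths logarithmic in the horizon under observability, and Efroni et al. [5] assume that the block determines the state. Yu and Bertsekas [6] obtain time-dependent finite-history controllers when the optimal average reward does not depend on the initial belief. For finite state spaces and non-degenerate noise, we need none of these assumptions.

**Finite memory without ergodicity:** Rosenberg et al. [7] prove that the normalized discounted value of a finite POMDP converges. The closest work to ours is by Chatterjee, Saona and Ziliotto [8]. They prove that finite-state controllers approach this limit when the observation space is finite. They also show that SBCs, which they call finite-recall strategies, suffice when there is only one possible observation, and give an example where SBCs fail. We extend their positive result for SBCs from the uninformative sensor to every non-degenerate sensor, with any observation space. Section 4.2 adapts their super-support argument and the invariant measure argument of Venel and Ziliotto [9]. Section 4.3 builds on the idea of their example. Kutay et al. [10] study the different question of discounted performance under a fixed memory budget.

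**Storing information in controls:** Peshkin et al. [11] add dedicated memory actions to a POMDP. Encoding information in play is also a known device in repeated games with bounded recall [12, 13]. Here no actions are added and the environment may be irreversible. We use homing words, due to Moore [14], and the stability of Markov chains under small relative perturbations [15].

## 3 POMDPs and Finite-State Controllers

A POMDP has a finite state space $\mathcal X$, a finite control space $\mathcal U$ and a measurable observation space $\mathcal Y$. The initial state has law $p_0$. At time $k$ the agent sees $y_k\sim\Phi(\cdot|x_k)$, chooses $u_k$ and earns $r(x_k,u_k)\in[0,1]$. Then $x_{k+1}\sim\mathcal P(\cdot|x_k,u_k)$. A policy may use all observations so far, its previous controls and private randomness. Rewards are not observed separately.

The occupancy measure and the normalized return of a policy $\pi$ are
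$$d^\pi_\gamma(x,u)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P(x_k=x,u_k=u),\qquad V_\gamma(\pi)=\sum_{x,u}d^\pi_\gamma(x,u)r(x,u).$$
Let $V^*_\gamma=\sup_\pi V_\gamma(\pi)$. Deterministic policies give the same supremum.

### 3.1 Sensors and Bayes Filtering

A *sensor* is a finite set $\Psi$ of probability measures on $\mathcal Y$. A POMDP *uses* $\Psi$ if $\Phi(\cdot|x)\in\Psi$ for all $x$. Several states may share the same observation law. The sensor is *non-degenerate* if its measures have the same null sets. Examples are finite channels with positive entries, and $y=h(x)+\xi$ with an arbitrary function $h$ and nonsingular Gaussian noise $\xi$.

For a non-degenerate sensor, let $\lambda=|\mathcal X|^{-1}\sum_x\Phi(\cdot|x)$. Each $\Phi(\cdot|x)$ has a density $\ell(\cdot|x)$ with respect to $\lambda$, with values in $(0,|\mathcal X|]$. The belief $b_k$ is the law of $x_k$ given the agent's information at time $k$. It satisfies
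$$b_{k+1}(x')\ \propto\ \ell(y_{k+1}|x')\sum_x b_k(x)\mathcal P(x'|x,u_k).$$
Write $\mathcal Tf(b,u)=\mathbb E[f(b_{k+1})\mid b_k=b,u_k=u]$. By dominated convergence, $\mathcal Tf$ is continuous whenever $f$ is.

### 3.2 RNNs, FSCs and SBCs

A *finite-state controller* (FSC) has a finite set $\mathcal Z$ of internal states, an initial state $z_0$, and deterministic rules
$$u_k=a(z_k,y_k),\qquad z_{k+1}=\phi(z_k,y_k).$$
If $\mathcal Y$ is infinite, the FSC reads only the cell of $y_k$ in a finite measurable partition. The closed loop of an FSC $F$ is a finite Markov chain, so its expected average reward $J(F)=\lim_{\gamma\to1}V_\gamma(F)$ exists.

A finite-precision RNN is an FSC. Conversely, a ReLU RNN reading one-hot cells simulates any FSC through
$$h_k(z,y)=\mathrm{ReLU}\Big(\mathbb I[y_k=y]-1+\sum_{\phi(z',y')=z}h_{k-1}(z',y')\Big).$$
RNNs of unlimited precision are policies, so their return is at most $V^*_\gamma$.

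An *SBC with block-length $m$* is a deterministic, time-independent, measurable rule
$$u_k=\sigma(y_{k-m},\dots,y_k,\ u_{k-m},\dots,u_{k-1}).$$
Entries with negative index are a blank symbol. Let $V^m_\gamma$ be the supremum of $V_\gamma(\sigma)$ over these rules. The SBCs that we construct read finitely many cells, so they are also FSCs.

## 4 Theoretical results

The following theorem is the main result of this work.

**Theorem 4.1.** *A sensor $\Psi$ is non-degenerate if and only if every POMDP that uses $\Psi$ satisfies*
$$\lim_{m\to\infty}\ \sup_{0\le\gamma<1}\ \big(V^*_\gamma-V^m_\gamma\big)=0.\tag{1}$$
*More precisely, let $\varepsilon>0$.*

1. *If $\Psi$ is non-degenerate, then in every POMDP that uses $\Psi$ the limit $V^*=\lim_{\gamma\to1}V^*_\gamma$ exists, and some SBC $\sigma$ has $J(\sigma)\ge V^*-\varepsilon$.*
2. *If $\Psi$ is degenerate, then some POMDP that uses $\Psi$ has an FSC $F$ with $J(F)\ge1-\varepsilon$, while $\limsup_{\gamma\to1}V^m_\gamma\le\varepsilon$ for every $m$. This holds even if SBCs may be randomized and time-dependent.*

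Section 4.1 converts FSCs into SBCs. Section 4.2 shows that FSCs approach $V^*$. Section 4.3 treats degenerate sensors and completes the proof. Section 4.4 shows that the conversion is nearly as short as possible.

### 4.1 Simulating an FSC with an SBC

In this section $\mathcal Y$ is finite.

**Theorem 4.2.** *Let $F$ be an FSC with at most $N$ states, and let $n\ge1$, $\eta\in(0,\frac12]$ and $\varepsilon\in(0,1]$. There is an SBC $\sigma$ with block-length*
$$m\le 328\,n^2N^4\eta^{-N}\ln\frac{2nN}{\eta\varepsilon}$$
*such that, in every POMDP with at most $n$ states and $\Phi(y|x)\ge\eta$ for all $x,y$,*
$$e^{-\varepsilon}d^F_\gamma(x,u)\le d^\sigma_\gamma(x,u)\le e^{\varepsilon}d^F_\gamma(x,u)\qquad\text{for all }x,\ u\text{ and }\gamma\in[0,1).$$

The SBC does not depend on $\mathcal P$, $\Phi$, $p_0$, $r$ or $\gamma$. The system may contain traps and arbitrarily slow transitions.

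We fix the parameters
$$M=nN,\qquad\Lambda=\ln\frac{2M}{\eta\varepsilon},\qquad D=\lceil40\,\eta^{-N}MN\Lambda\rceil,\qquad R=MND.$$
The block-length will be $8R$, which satisfies the stated bound.

Extend $a$ and $\phi$ to input words, so that $a(z,v)$ is the output word and $\phi(z,v)$ is the final state. We may merge states that give the same outputs on all words. Any two distinct states then give different outputs on some word of length $N$ [14].

A word $v$ is *homing* if $a(z,v)=a(z',v)$ implies $\phi(z,v)=\phi(z',v)$ for all $z,z'$. Any word containing a homing word as a consecutive subword is homing. We write $y_{[s,t)}=y_s\cdots y_{t-1}$.

We also use a consequence of the theorem of Fine and Wilf [16]: two infinite sequences with periods $p$ and $q$ that agree in $p+q$ consecutive positions are equal.

A *component* of $F$ is a closed strongly connected set of internal states. The first lemma provides inputs under which the internal state can be read from the controls alone.

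**Lemma 4.3 (Recognizable loops).** *In each component one can choose a closed walk, called its loop, with the following property. If $F$ repeatedly traverses one of the loops, then any $32N^3$ consecutive outputs determine the loop and the position on it.*

*Proof.* Call a component *rigid* if $a(z,v)$ depends only on the length of $v$, for each of its states $z$. In a rigid component, $\phi(z,y)$ and $\phi(z,y')$ give the same outputs and are therefore equal. The component is then a cycle, and we take one turn of it as the loop. Distinct states of rigid components generate distinct infinite output sequences. In particular, the least period of such a sequence is the length of its loop.

In a non-rigid component, some state $z$ gives different outputs on two words of equal length. A shortest such pair has length at most $N^2$, since a repeated pair of states could be cut out. Extend the words to closed walks $A$ and $B$ at $z$. The walks $AB$ and $BA$ have the same length $q\le4N^2$ and different outputs $\alpha\ne\alpha'$.

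For $i\ge3$, the word $\alpha^i\alpha'$ is not a power of a shorter word $t$. Otherwise $|t|\le(i+1)q/2\le(i-1)q$. The sequences $\alpha\alpha\cdots$ and $tt\cdots$ would agree in $iq\ge q+|t|$ positions, hence everywhere, forcing $\alpha'=\alpha$.

Take $(AB)^iBA$ as the loop. Choose $i\in\{3,\dots,N+2\}$ so that its length differs from those of all rigid loops and all loops chosen earlier. Its output has least period equal to its length.

All loops have length at most $16N^3$, and distinct pairs of loop and position generate distinct infinite output sequences. The Fine–Wilf theorem gives the claim. □

We call the starting state of each loop its *base*.

**Definition 4.4 (Description of the controller).** *A time $j\ge3R$ is an* alarm *if $y_{[j-3R,j)}$ is not homing. A time $k$ is* scripted *if there is an alarm in $(k-R,k]$, and* live *otherwise. The controller runs $F$ on an input sequence $\tilde y$:*
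$$u_k=a(z_k,\tilde y_k),\qquad z_{k+1}=\phi(z_k,\tilde y_k).$$
*At live times, $\tilde y_k=y_k$. During each maximal interval of scripted times, the input is a fixed shortest word leading from the current state to a base, followed by repetitions of its loop, until the interval ends.*

Let $\mathcal F_k$ be generated by $x_0,\dots,x_k$ and $y_0,\dots,y_{k-1}$. Call a time $t$ *fresh* if $t<2R$ or $y_{[t-2R,t-R)}$ is homing. Two observations will be used below.

1. The state $z_k$, and whether $k$ is scripted or fresh, are determined by $\mathcal F_k$.
2. If $t$ is fresh, there is no alarm in $[t-R,t+R]$. Hence the times $t,\dots,t+R$ are live, whatever is observed from time $t$ on.

**Lemma 4.5 (Recovery of the internal state).** *The controller of Definition 4.4 is an SBC with block-length $8R$.*

*Proof.* For $k<8R$ the block contains the whole history. For $k\ge8R$ it determines the alarms in $[k-5R,k]$, and thus the scripted times in $[k-4R,k]$.

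Suppose there is no alarm in $[k-5R,k-R]$. Then the times in $[k-4R,k-R]$ are live and $y_{[k-4R,k-R)}$ is homing. This word and the corresponding controls determine $z_{k-R}$.

Suppose instead that $j\in[k-5R,k-R]$ is an alarm. Then $j,\dots,j+R-1$ are scripted, and the last $R-N\ge32N^3$ of these steps follow a loop. By Lemma 4.3, the controls determine the loop and the position at time $j+R$.

In both cases the controller can be simulated forward from the recovered information to obtain $u_k$. This procedure does not use the value of $k$. □

Scripted times are rare, but that does not suffice. The return may be governed by transitions that are far rarer still, and the script could distort exactly those. We therefore show that scripted times are rare *conditionally on every state*.

Let $s_k=(x_k,z_k)$, which takes at most $M$ values. For each letter $y$, draw an edge from $(x,z)$ to $(x',\phi(z,y))$ with weight $\mathcal P(x'|x,a(z,y))$. Fix a target $s^*$. Let $f(s)$ be the largest product of weights along a path from $s$ to $s^*$, with $f(s^*)=1$ and $f(s)=0$ if there is no path. Weights are at most one, so paths with fewer than $M$ edges suffice.

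For each edge from $s$ to $s'$, its weight times $f(s')$ is at most $f(s)$. Summing over $x'$ gives, whichever letter is fed to $F$,
$$\mathbb E[f(s_{k+1})\mid\mathcal F_k]\le nf(s_k).\tag{2}$$

Set
$$K=(nR)^M,\qquad\delta=N^2e^{-\eta^ND},\qquad\beta=2MK^2\delta\,\eta^{-M}.$$
Since $\Lambda\ge\ln4$ and $nR\le41M^4\eta^{-N}\Lambda$, we have $\ln(nR)\le9N\Lambda$. Therefore
$$\ln\frac{8M^2N^2}{\varepsilon}+(M+1)\ln\frac1\eta+2M\ln(nR)\le24MN\Lambda\le\eta^ND.$$
This gives
$$4M\beta/\eta\le\varepsilon.\tag{3}$$
In particular, $\beta\le\frac12$ and $K\delta\le\frac12$.

**Lemma 4.6 (Growth over $R$ steps).** *Let $E_t$ be the event that $y_{[t,t+R)}$ is not homing. Then*
$$\mathbb E[f(s_{t+R})\mid\mathcal F_t]\le Kf(s_t),\qquad\mathbb E\big[f(s_{t+R})\,\mathbb I[E_t]\mid\mathcal F_t\big]\le K\delta f(s_t).$$

*Proof.* We first show that, for every $j$,
$$\mathbb P\big(y_{[j,j+ND)}\text{ is not homing}\mid\mathcal F_j\big)\le\delta.\tag{4}$$
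Run two copies of $F$ on this word from given states, and split the word into $D$ pieces of length $N$. If the copies are in different states at the start of a piece, their outputs differ on it with conditional probability at least $\eta^N$. So the probability of equal outputs and different final states is at most $(1-\eta^N)^D$. A union bound over the starting pairs gives (4).

Let $\bar f_k=\max_{t\le j\le k}f(s_j)$. Call $k\in[t,t+R)$ a *record* if $f(s_{k+1})>\bar f_k$. There are fewer than $M$ records. Fix a set $I\subseteq[t,t+R)$ with $|I|<M$, and put
$$A_k=\bar f_k\cdot\mathbb I\big[\text{the records in }[t,k)\text{ are exactly }I\cap[t,k)\big].$$
For $k\notin I$ we have $A_{k+1}\le A_k$ pointwise. For $k\in I$, inequality (2) gives $\mathbb E[A_{k+1}|\mathcal F_k]\le nA_k$. Hence
$$\mathbb E[A_{t+R}\mid\mathcal F_t]\le n^{|I|}f(s_t).$$

Split $[t,t+R)$ into $M$ intervals of length $ND$, and fix one that is disjoint from $I$. Across this interval $A$ does not increase. On $E_t$, the observations in it are not homing. Applying (4) on this interval, and the one-step bounds elsewhere, gives
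$$\mathbb E\big[A_{t+R}\,\mathbb I[E_t]\mid\mathcal F_t\big]\le\delta n^{|I|}f(s_t).$$
Both claims follow by summing over $I$, since $\sum_In^{|I|}\le\sum_{i<M}(nR)^i\le K$. □

**Lemma 4.7 (Scripted times are rare in every state).** *For every $s^*$ and every $\gamma\in[0,1)$,*
$$\sum_k\gamma^k\,\mathbb P(s_k=s^*,\ k\text{ scripted})\le\beta\sum_k\gamma^k\,\mathbb P(s_k=s^*).$$

*Proof.* Let $g_t=\mathbb E\big[f(s_t)\mathbb I[t\text{ fresh}]\big]$ for $t\ge0$. After a fresh time the next $R\ge M$ steps are live. The process then follows a maximizing path from $s_t$ to $s^*$ with probability at least $\eta^Mf(s_t)$. Thus
$$g_t\le\eta^{-M}\sum_{j=0}^{M-1}\mathbb P(s_{t+j}=s^*).\tag{5}$$

Suppose $k$ is scripted. Then $k\ge3R$, and neither $k$ nor $k-R$ is fresh. Let $t=k-iR$ be the latest fresh time of this form. It exists because all times below $2R$ are fresh, and it has $i\ge2$. The times $t+2R,t+3R,\dots,k$ are not fresh, so the $i-1$ events $E_t,E_{t+R},\dots,E_{k-2R}$ occur.

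Since $\mathbb I[s_k=s^*]\le f(s_k)$, repeated use of Lemma 4.6 gives
$$\mathbb P(s_k=s^*,\ k\text{ scripted})\le\sum_{2\le i\le k/R}K(K\delta)^{i-1}g_{k-iR}.$$
Multiply by $\gamma^k$, sum over $k$ and insert (5). Since $\gamma^{t+iR}\le\gamma^{t+j}$ for $j<M$, the result is at most
$$\Big(\sum_{i\ge2}K(K\delta)^{i-1}\Big)M\eta^{-M}\sum_k\gamma^k\,\mathbb P(s_k=s^*).$$
The sum in parentheses is at most $2K^2\delta$, which proves the lemma. □

*Proof of Theorem 4.2.* For the SBC of Lemma 4.5, define
$$\nu(s,y)=(1-\gamma)\sum_k\gamma^k\,\mathbb P(s_k=s,\tilde y_k=y),\qquad\nu(s)=\sum_y\nu(s,y).$$
For $s=(x,z)$ let $\psi(y|s)=\nu(s,y)/\nu(s)$, or $\psi(y|s)=\Phi(y|x)$ if $\nu(s)=0$. At a live time, $\tilde y_k$ has conditional law $\Phi(\cdot|x_k)$ given $\mathcal F_k$. Lemma 4.7 therefore gives
$$(1-\beta)\Phi(y|x)\le\psi(y|s)\le\Phi(y|x)+\beta.$$
So $\psi(y|s)$ is within a factor $e^{\pm\theta}$ of $\Phi(y|x)$, where $\theta=2\beta/\eta$.

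Let $Q_y$ be the stochastic matrix of edge weights for the letter $y$, and let $\nu_0$ be the law of $s_0$. By its definition, $\nu$ is stationary for
$$Q^\psi(s,s')=(1-\gamma)\nu_0(s')+\gamma\sum_y\psi(y|s)Q_y(s,s').$$
The corresponding measure $\nu^F$ for $F$ is stationary for the matrix $Q^\Phi$ obtained by replacing $\psi$ with $\Phi$. Both matrices have a single recurrent class, and their entries agree within a factor $e^{\pm\theta}$.

For a chain with a single recurrent class, the Markov chain tree theorem [17] states that the stationary probability of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the products of their transition probabilities. Each product has at most $M-1$ factors. Hence $\nu(s)$ and $\nu^F(s)$ agree within $e^{\pm2(M-1)\theta}$.

It follows that $\nu(s,y)$ and $\nu^F(s)\Phi(y|x)$ agree within $e^{\pm2M\theta}$. By (3), $2M\theta\le\varepsilon$. Summing over the pairs $(z,y)$ with $a(z,y)=u$ proves the theorem. □

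### 4.2 Near-optimal FSCs for arbitrary observation spaces

For finite $\mathcal Y$ the next result is known [7, 8]. We give a full proof because Gaussian noise requires a general observation space.

**Theorem 4.8.** *If the sensor is non-degenerate, then $\lim_{\gamma\to1}V^*_\gamma=\sup_FJ(F)$, where $F$ ranges over FSCs.*

Call a policy *delayed* if it never uses $y_0$. Write $J(F,x)$ for the average reward from the initial state $x$. Call $c\in[0,1]^{\mathcal X}$ *assured* if there is one deterministic delayed policy under which, from every initial state $x$,
$$G:=\liminf_{H\to\infty}\frac1H\sum_{k<H}r(x_k,u_k)\ge c(x)\quad\text{almost surely}.$$

**Lemma 4.9 (From almost sure guarantees to FSCs).** *If $c$ is assured and $\varepsilon>0$, then some delayed FSC has $J(F,x)\ge c(x)-2\varepsilon$ for all $x$.*

*Proof.* Let $\mathcal C$ be the finite set of assured vectors whose entries are zero or are entries of $c$. For each $e\in\mathcal C$ fix a policy $\pi_e$ that assures it. By Fatou's lemma there is one $H$ such that, for all $e\in\mathcal C$ and all $x$, the expected average reward of $\pi_e$ over $H$ steps from $x$ is at least $e(x)-\varepsilon$.

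For $v\in\mathcal U^H$ define
$$e^v(x')=\max\{e(x):\ v\text{ leads from }x\text{ to }x'\text{ with positive probability}\},$$
with $\max\emptyset=0$. Call $v$ *safe for $e$* if $e^v\in\mathcal C$.

For $\lambda^{\otimes H}$-almost every $(y_1,\dots,y_H)$, the word $v$ played by $\pi_e$ is safe for $e$. Indeed, the joint density of these observations and a state path is
$$\prod_{k<H}\mathcal P(x_{k+1}|x_k,u_k)\,\ell(y_{k+1}|x_{k+1}),$$
which is positive for every path that is possible under $v$. Since $G$ does not depend on the first $H$ rewards, the continuation of $\pi_e$ assures $e^v$ for almost every observation word.

Measurable subsets of a product space can be approximated in measure by finite unions of rectangles. So there is a finite partition of $\mathcal Y$, and for each $e$ a delayed $H$-step rule reading only its cells, that agrees with $\pi_e$ outside a set of $\lambda^{\otimes H}$-measure at most $\varepsilon|\mathcal X|^{-H}$.

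Whenever this rule would leave the set of prefixes of safe words, replace its control by one that stays in that set. This enlarges the set of disagreement only by a null set. The corrected rule always plays a safe word. Since $\ell\le|\mathcal X|$, its expected average reward from $x$ is at least $e(x)-2\varepsilon$.

The FSC starts with $e=c$. It runs the corrected rule for $H$ steps, replaces $e$ by $e^v$, and repeats. Almost surely, the entry of the current vector at the current state does not decrease from one round to the next. Every round therefore has expected average reward at least $c(x_0)-2\varepsilon$. □

Define
$$W(b)=\sup_{F\text{ delayed}}\ \sum_xb(x)J(F,x).$$
This function is Lipschitz, because it is a supremum of linear functions with coefficients in $[0,1]$.

**Lemma 4.10 (One-step inequalities).** *We have $\sup_FJ(F)\ge\mathbb E\,W(b_0)$, and $W(b)\ge\mathcal TW(b,u)$ for all $b$ and $u$.*

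*Proof.* By compactness of the simplex, finitely many delayed FSCs attain $W$ within $\varepsilon$ at every belief. An FSC can read $y_0$ and then follow the one that is best for $b_0$. This choice needs only a finite partition of $\mathcal Y$, and it earns at least $\mathbb E\,W(b_0)-\varepsilon$.

For the second inequality, start from $b$, play $u$ without reading $y_0$, and make the same choice after reading $y_1$. This is a delayed FSC earning at least $\mathcal TW(b,u)-\varepsilon$. □

*Proof of Theorem 4.8.* Clearly $\liminf_{\gamma\to1}V^*_\gamma\ge\sup_FJ(F)$. Let $\bar V=\limsup_{\gamma\to1}V^*_\gamma$. Choose $\gamma_j\to1$ and policies whose $\gamma_j$-returns tend to $\bar V$. Let $\mu_j$ be their normalized discounted occupancy measures on pairs $(b_k,u_k)$. By compactness we may assume that $\mu_j$ converges weakly to some $\mu$.

By Lemma 4.10, $\mathbb E\,W(b_k)$ is nonincreasing under every policy. Hence
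$$\int\sum_xb(x)r(x,u)\,d\mu=\bar V,\qquad\int W(b)\,d\mu\le\sup_FJ(F).\tag{6}$$
For continuous $f$ we have $|\int(f-\mathcal Tf)\,d\mu_j|\le2(1-\gamma_j)\|f\|_\infty$, so $\int f\,d\mu=\int\mathcal Tf\,d\mu$.

Write $\mu(db,u)=\bar\mu(db)\pi(u|b)$. Consider the process in which $b_0\sim\bar\mu$, $x_0\sim b_0$, $u_k\sim\pi(\cdot|b_k)$, and beliefs follow the filter. By the last identity each $b_k$ has law $\bar\mu$. By Bayes' rule, $x_k$ has conditional law $b_k$ given $b_k$. So $(x_k,b_k)$ is a stationary Markov chain, and the ergodic theorem gives $\mathbb E\,G=\bar V$.

Let $g(x,b)$ be the expectation of $G$ when this chain starts at $(x,b)$. Since $G$ is shift-invariant, $g(x_k,b_k)$ is its conditional expectation given the process up to $(x_k,b_k)$. Martingale convergence gives $\mathbb E|G-g(x_k,b_k)|\to0$. By stationarity this quantity does not depend on $k$. Hence $G=g(x_0,b_0)$ almost surely.

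For $\bar\mu$-almost every $b$, the delayed policy that starts the filter at $b$ and follows $\pi$ thus has $G=g(x,b)$ almost surely from each $x$ with $b(x)>0$. By Fubini's theorem we can fix its random numbers and keep this property. The vector equal to $g(\cdot,b)$ on the support of $b$ and zero elsewhere is therefore assured.

Lemma 4.9 gives $W(b)\ge\sum_xb(x)g(x,b)$. Integrating yields $\int W\,d\mu\ge\bar V$, and (6) completes the proof. □

### 4.3 Degenerate sensors

Now let $\Psi$ be degenerate. Then there are $\psi_0,\psi_1\in\Psi$ and a set $A$ with $\psi_0(A)=0$ and $q:=\psi_1(A)>0$.

**Definition 4.11 (Description of the POMDP).** *Fix positive integers $L,T$ and $\kappa\in(0,1)$. A message $c$ is drawn uniformly from $\{1,\dots,L\}$. The controls are $0,1,\dots,L$.*

- *The first $LT$ steps form $L$ groups of $T$ steps. Observations have law $\psi_1$ in group $c$ and $\psi_0$ in the other groups. Controls have no effect and rewards are zero.*
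- *Afterwards the state consists of $c$, a flag and a charge. The flag is a fair bit redrawn at every step, and the observation has law $\psi_{\mathrm{flag}}$. The charge is a bit, initially zero, and equals the reward.*
- *Control $0$ sets the charge to zero with probability $\kappa$. Control $c$ sets it to one if the flag is one. Every other use of a nonzero control leads to an absorbing state with reward zero and observation law $\psi_0$.*

This POMDP has two relevant features.

1. To keep earning, the agent must keep repeating the message.
2. While the flag is zero only one control is safe, so nothing can be written.

**Lemma 4.12 (Expected return of the FSC).** *Some FSC has $J(F)\ge1-(1-q)^T-2\kappa/q$.*

*Proof.* The FSC records the group in which it sees an observation in $A$. This reveals $c$ with probability $1-(1-q)^T$. It then plays $c$ when $y_k\in A$, and $0$ otherwise. It is almost surely never absorbed. The charge turns on with probability $q/2$ per step and off with probability at most $\kappa$. So the charge is zero for a long-run fraction at most $2\kappa/q$ of the time. □

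**Lemma 4.13 (Expected return of SBCs).** *For every $m$ there is a finite $C_m$ such that every SBC with block-length $m$, even if randomized and time-dependent, has $V_\gamma\le1/L+(1-\gamma)C_m$.*

*Proof.* Couple $L$ runs, one for each message. From time $LT$ on, give them the same flags, discharge coins and controller random numbers. Give the runs that are not absorbed the same observations.

Let $\tau\ge LT+m$ be the first time at which the discharge coin succeeds and the flags at $\tau-m,\dots,\tau$ are zero. Then $C_m=\mathbb E[\tau+1]$ is finite and does not depend on the controller.

Every run that is not absorbed at time $\tau+1$ has played $0$ throughout this interval. These runs have charge zero and identical blocks. They choose identical controls from then on, and the first nonzero control absorbs all but at most one of them. So after time $\tau$, at most one of the $L$ runs earns any reward. □

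*Proof of Theorem 4.1.* Lemmas 4.12 and 4.13, with $L$ and $T$ large and $\kappa$ small, give part 2. In particular, (1) fails for some POMDP whenever the sensor is degenerate.

Let the sensor be non-degenerate and let $\varepsilon\le1$. By Theorem 4.8, $V^*$ exists and some FSC $F$ has $J(F)\ge V^*-\varepsilon/2$. Merge the null cells of its partition into another cell. Every remaining cell has positive probability in every state, so these probabilities are at least some $\eta\in(0,\frac12]$.

Apply Theorem 4.2 with the cells as observations and accuracy $\varepsilon/2$. It gives an SBC $\sigma$ with $V_\gamma(\sigma)\ge V_\gamma(F)-\varepsilon/2$ for every $\gamma$. This proves part 1.

Finally, there is $\gamma_0<1$ such that $V_\gamma(\sigma)\ge V^*_\gamma-2\varepsilon$ for all $\gamma\ge\gamma_0$. For $\gamma<\gamma_0$, an SBC can copy any deterministic policy for $m$ steps, so $V^*_\gamma-V^m_\gamma\le\gamma_0^m$. This proves (1). □

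The block-length in part 1 has no computable bound in terms of the POMDP and $\varepsilon$. Such a bound would allow $V^*$ to be approximated by enumerating SBCs, which is impossible even with a single observation [18]. This is why Theorem 4.2 is stated relative to a given controller.

### 4.4 Block-length required for the simulation

The exponential dependence on $N$ in Theorem 4.2 cannot be avoided, and neither can growth with $n$. This remains true if the SBC is tailored to the POMDP and only has to match the return.

**Theorem 4.14.** *Let $n\ge6$, $N\ge3$ and $0<\eta\le\frac1{10}$. There is a POMDP with $n$ states, two controls, two observations and $\Phi\ge\eta$, in which an $N$-state FSC has $J\ge0.85$, while every SBC with block-length*
$$m\le10^{-6}(n-4)\,\eta^{-(N-2)}$$
*has $J\le0.55$.*

Put $L=n-4$, $j=N-2$, $\rho=\eta^j$ and $\kappa=\rho\,10^{-L-2}$.

**Definition 4.15 (Description of the POMDP).** *The states are alive, dead, idle, on, and stages $1,\dots,L$. The initial state is alive or idle with equal probability. The reward is one in alive and on, and zero elsewhere. The observation is a bit, equal to one with probability $1-\eta$ in idle and $\eta$ elsewhere. The controls are wait and fire.*

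- *Fire takes alive to dead, which is absorbing. It takes idle and every stage to stage $1$.*
- *Wait advances a stage with probability $\rho$. Stage $L$ advances to on.*
- *Under either control, on moves to idle with probability $\kappa$.*

*In all other cases the state is unchanged.*

We realize the advances by independent coins with success probability $\rho$, one for each time.

**Lemma 4.16 (Expected return of the FSC).** *Some FSC with $N$ states has $J\ge0.85$.*

*Proof.* The FSC waits at time zero. If $y_0=0$ it waits forever. Otherwise it counts consecutive ones, and fires and resets its counter whenever the count reaches $j$. This uses $j+2=N$ states. It identifies the initial state with probability at least $0.9$. If it correctly identifies alive, it earns one forever.

Suppose it correctly identifies idle. From any point, the expected time until the next fire is at most $\sum_{i=1}^j\eta^{-i}\le2/\rho$.

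After a fire leading to stage $1$, divide time into groups of $B=\lceil1/(4\rho)\rceil$ steps. Until on is reached, observations are independent bits with mean $\eta$. Call a group good if its bits contain no $j$ consecutive ones, its last bit is zero, and at least one of its advance coins succeeds. This has probability at least
$$(1-B\rho-\eta)(1-e^{-1/4})\ge\tfrac1{10}.$$
With $L$ good groups in a row, on is reached before the next fire. Each attempt therefore succeeds with probability at least $10^{-L}$.

Each period outside on has conditional mean length at most $(2/\rho)(1+10^L)\le3\cdot10^L/\rho$. Each period in on has mean length $1/\kappa=100\cdot10^L/\rho$. Hence $J\ge0.9\cdot\frac{100}{103}>0.85$. □

**Lemma 4.17 (Expected return of SBCs).** *If $m\le10^{-6}L/\rho$, every SBC with block-length $m$ has $J\le0.55$.*

*Proof.* Suppose the SBC fires on some block without blanks whose controls are all wait. Starting from alive, it almost surely either meets this block or fires earlier. It therefore dies, and $J\le\frac12$.

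Otherwise, after $m$ consecutive waits the SBC waits forever. Starting from idle, every entry into on, except possibly one, then occurs within $m$ steps of the last fire. Such an entry requires a success of the current coin and of at least $L-1$ of the previous $m$ coins. Each entry yields expected total reward $1/\kappa$. The average reward from idle is thus at most
$$\frac{\rho^L}{\kappa}\binom m{L-1}\le10^{L+2}\Big(\frac{e\rho m}{L-1}\Big)^{L-1}\le10^3\,(20e\cdot10^{-6})^{L-1}<0.1.$$
Hence $J\le\frac12(1+0.1)$. □

Theorem 4.14 follows from Lemmas 4.16 and 4.17.

## 5 Consequences for common observation models

The experiments of [1] modify MDPs by adding Gaussian noise, removing coordinates, or flickering. Those benchmarks have continuous states. For their finite-state counterparts, the three cases are as follows.

- **Gaussian noise.** The sensor is non-degenerate, so (1) holds. This remains true if coordinates are removed before the noise is added, or if flickering is applied afterwards.
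- **Removed coordinates without noise.** Any deterministic sensor with at least two values is degenerate. The gap between RNNs and all SBCs can be arbitrarily close to one.
- **Flickering of the full state.** This is the erasure channel of [1]. It is degenerate, but every observation other than the erasure identifies the state. The construction of Section 4.3, in which several states share an observation law, is therefore unavailable.

In the last case a short argument shows that SBCs again suffice.

**Theorem 5.1 (Erasure channels).** *Suppose that each observation is either the true state or an erasure symbol. For every FSC $F$ with $N$ states, some SBC $\sigma$ with block-length $3N$ has $J(\sigma)\ge J(F)$. Consequently, (1) holds.*

*Proof.* Fix $\gamma$. Let $\zeta(x)$ be an internal state that maximizes the return of $F$ from a time at which $x$ is revealed. Let $F^\zeta$ replace its internal state by $\zeta(x)$ whenever $x$ is revealed. Making this replacement at the first $i$ revelations gives a return that is nondecreasing in $i$. Letting $i\to\infty$ gives $V_\gamma(F^\zeta)\ge V_\gamma(F)$. Some map $\zeta$ occurs along a sequence $\gamma\to1$, and this map satisfies $J(F^\zeta)\ge J(F)$.

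If the block contains a revelation or a blank, it determines the control of $F^\zeta$. Otherwise the input has been constant for $3N$ steps. The last $2N$ controls and the next one then belong to a sequence with period at most $N$. By the Fine–Wilf theorem, the last $2N$ controls determine the next one. So $F^\zeta$ is an SBC.

For finite state, control and observation spaces, $\lim_{\gamma\to1}V^*_\gamma$ exists and equals $\sup_FJ(F)$ [7, 8]. Now (1) follows as in the proof of Theorem 4.1. □

## 6 Conclusion

We characterized the sensors under which recurrence can have a lasting advantage over a sliding block. If no observation can exclude a state, a bounded block of observations and controls is nearly optimal at every horizon, whatever the finite-state dynamics. If some observation can exclude a state, the advantage of an RNN can be almost total. Under noise, what remains of that advantage is compactness: matching $N$ internal states requires a block-length of $\eta^{-N}$ in the worst case, up to factors polynomial in $n$, $N$ and $1/\eta$.

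These results concern which policies can be represented. They leave open whether gradient methods discover controllers that store information in their controls. It is also open whether the dependence on $n$ in Theorem 4.2 can be made linear, and which continuous-state systems satisfy (1).
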